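# LARGE CONVEX PARTS OF REVERSE CONVEX SETS AND GLOBAL DESIGN CENTERING IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the lower level problems of a design centering problem are convex, its container is the complement of finitely many convex obstacles. We prove that if $p$ arbitrary convex obstacles leave volume $V>0$ uncovered in the unit cube of $\mathbb R^m$, then the uncovered part contains a convex set of volume at least

$$\frac{V}{3\binom{p+2m}{m}\ln^m\big(12m^{3/2}(p+1)/V\big)}.$$

For fixed $m$ and $p$ the exponent of the logarithm improves to $m-1$, which is sharp.

We derive a global solution method for fixed $m\ge2$ and sufficiently rich families of convex bodies, such as all ellipsoids. It finds a feasible body within a factor $1-\varepsilon$ of the optimal volume $w$. The number of convex lower level problems that it solves, including problems on auxiliary index sets, is polynomial in $p$, $1/\varepsilon$, and $L=\ln(e/w)$. For fixed $p$ this number is $O(L^m+L^{m-1}\varepsilon^{-(m-1)/2}\ln(1/\varepsilon))$. For affinely invariant families every method needs $\Omega(L^{m-1}\varepsilon^{-(m-1)/2})$ such problems, and without lower level convexity it needs $\Omega(1/w)$.

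**Key words.** generalized semi-infinite optimization, design centering, reverse convex set, global optimization, oracle complexity

**AMS subject classifications.** 90C34, 90C26, 90C60, 52A27

## 1. Introduction.

This article is concerned with the global solution of *design centering problems*

$$DC:\qquad \text{maximize } \operatorname{vol}B(x)\quad\text{subject to}\quad B(x)\subset G,$$

where the sets $B(x)\subset\mathbb R^m$ are convex bodies and

$$G=\{y\in U\mid g_j(y)\le0,\ j=1,\dots,p\},\qquad U=[0,1]^m .$$

The constraints $g_j(y)\le0$, $y\in B(x)$, make $DC$ a generalized semi-infinite problem. Its $j$th lower level problem is to maximize $g_j$ over $B(x)$, and this is a convex problem when $g_j$ is concave.

Stein and Still [19] turned lower level convexity into an interior point method and applied it, among other things, to the largest ellipse in a region bounded by three concave constraints. Under the reduction ansatz and further regularity conditions, their method yields Fritz John points. Their result on global solutions presupposes global solutions of nonconvex subproblems. Thus convexity makes each feasibility test cheap, but it was left open whether it also helps with the global search. We show that, for design centering, it reduces the required number of tests exponentially.

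Global methods are known for special design centering problems [17, 20] (see also [10]) and for generalized semi-infinite problems [12, 15]. For explicitly given polygons the largest convex subset can be computed or approximated efficiently [5, 6], and semialgebraic data in fixed dimension can be treated by quantifier elimination [2]. These complexity bounds depend on the length of an explicit description of $G$. For general convex obstacles, the alternating method of Deits and Tedrake [7] (see also [18]) is widely used in motion planning, but it is a local method. To our knowledge, no bound polynomial in $\ln(1/w)$ was known for the largest ellipsoid among general convex obstacles, where $w$ denotes the optimal value. The difficulty is that an optimal ellipsoid may be very thin, with unknown position and orientation. A grid of ellipsoids, or a uniformly accurate polyhedral model of the obstacles, has a size polynomial in $1/w$.

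Our approach rests on a structural result. Let $V=\operatorname{vol}G$, and let $\omega$ be the largest volume of a convex subset of $G$. For concave $g_j$ and $V>0$ we show

$$\omega\ \ge\ \frac{V}{3\binom{p+2m}{m}\,\ln^m\big(12m^{3/2}(p+1)/V\big)} \tag{1.1}$$

in every dimension (Theorem 4.3). For fixed $m$ and $p$ we obtain $V=O(\omega\ln^{m-1}(e/\omega))$. Moreover, the convex subsets of volume comparable to $\omega$ have only $O(\ln^{m-1}(e/\omega))$ essentially different positions and shapes (Theorem 4.5).

This leads to the complexity bounds in the abstract (Theorems 5.1 and 6.1). They need neither smoothness nor nondegeneracy. As a further consequence, consider a generalized semi-infinite problem with a fixed number of decision variables and jointly convex lower level data. Its feasible set in the unit cube, if of positive volume, can be reconstructed up to a given relative volume error from polylogarithmically many lower level problems (Corollary 5.4).

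The closest geometric results are the following. For $p=1$ the set $G$ is a union of caps of the cube, and the order $\omega\ln^{m-1}(1/\omega)$ is the estimate of Bárány and Larman [1] for the wet part of a polytope. Our count of positions and shapes is then close to their cap covering theorem. For general $p$, Kovalev [14] bounded the number of connected components of $G$ by $O(p^m)$, which gives no information about convex parts of a component. Our proof of (1.1) uses an idea of Ueing [21] (see also [11]): a vertex of a reverse convex set solves a convex problem in which the active inequalities are reversed.

Section 2 collects tools from convex geometry, and section 3 describes the method. The structure theorems are proved in section 4 and applied in section 5. Section 6 contains examples and lower bounds.

## 2. Preliminaries.

Throughout, $c\ge1$ denotes constants that depend only on $m$ and may change from one occurrence to the next. A *body* is a compact convex set with nonempty interior, and $\mathbb B$ is the Euclidean unit ball.

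**2.1. Containers.** A *container* with $p\ge1$ *obstacles* is a set

$$G=U\setminus(C_1\cup\dots\cup C_p),$$

given together with convex, possibly empty, sets $C_j\subset\mathbb R^m$. A body is *free* if it lies in $U$ and its interior meets no obstacle. If the obstacles are open, the free bodies are exactly the bodies contained in $G$. We put $V(G)=\operatorname{vol}G$ and let $\omega(G)$ be the supremum of the volumes of free bodies, or zero if there are none. These notions do not change when $C_j$ is replaced by $C_j\cap U$.

For every convex set $C$ and $\delta>0$ we have

$$\operatorname{vol}\{y\in U\mid \operatorname{dist}(y,\partial C)\le\delta\}\le4m\delta. \tag{2.1}$$

Indeed, each positive level set of the distance lies in the boundaries of two convex sets, the inner and the outer parallel set of $C$. By monotonicity of surface area, each of these boundaries has area at most $2m$ within $U$. The coarea formula [9] gives (2.1).

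**2.2. Ellipsoids and clusters.** For an ellipsoid $E$, let $\lambda E$ be its dilate about its center. The largest ellipsoid $E(B)$ in a body $B$ is unique, commutes with invertible affine maps, and satisfies $B\subset mE(B)$ by John's theorem [13].

**DEFINITION 2.1.** *A family of bodies is a* cluster *if any two members $B,B'$ satisfy*

$$\tfrac12E(B)\subset B'\subset 2mE(B).$$

**LEMMA 2.2.** *Let $R,N\ge1$ and $s>0$.*

(i) *If $D,B,B'$ are bodies with $D\subset B\cap B'$ and $\operatorname{vol}B'\le R\operatorname{vol}D$, then $B'\subset cR\,E(B)$.*

(ii) *The bodies of volume at least $\operatorname{vol}(W)/R$ in an ellipsoid $W$ can be split into at most $cR^{m(m+3)/2}$ clusters.*

(iii) *Let all bodies of a family have volumes in $[s,Rs]$ and lie, up to null sets, in a set of volume $Ns$. Then there are at most $2N$ ellipsoids of volume at most $cN^mR^{m+1}s$ such that each of the bodies lies in one of them.*

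*Proof.* (i) We may assume $E(D)=\mathbb B$, so that $\operatorname{vol}B'\le cR$. For $y\in B'$ the set $\operatorname{conv}(\mathbb B\cup\{y\})\subset B'$ has volume at least $|y|/c$. Hence $B'\subset cR\,\mathbb B$. Since $\mathbb B\subset mE(B)$, the assertion follows.

(ii) We may assume $W=\mathbb B$. Write $E(B)=a+A\mathbb B$ with $A$ symmetric and positive definite. Then $|a|\le1$, $\|A\|\le1$, and $\det A\ge r:=m^{-m}/R$. So all eigenvalues of $A$ are at least $r$. Split the set of such pairs $(a,A)$ into at most $cR^{m(m+3)/2}$ parts, on each of which $|a-a'|+\|A-A'\|\le r/2$. For two pairs in one part and a unit vector $u$ we have

$$a'^\top u+|A'u|\ge a^\top u+\tfrac12|Au|,\qquad a'^\top u+m|A'u|\le a^\top u+2m|Au|.$$

These inequalities between support functions give $\frac12E(B)\subset E(B')\subset B'\subset mE(B')\subset2mE(B)$.

(iii) Select bodies one by one, as long as possible, so that any two intersect in volume less than $s/(4N)$. If $k=\lceil2N\rceil$ bodies could be selected, their union would have volume at least

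$$ks-\frac{k(k-1)s}{8N}\ge\tfrac34ks>Ns .$$

So the selection stops earlier. Each body of the family then meets a selected body $B$ in volume at least $s/(4N)$, and by (i) it lies in $cNR\,E(B)$. $\square$

**2.3. Lower level calls.** The following assumption holds whenever we speak of $DC$.

*Assumption 1* (convex lower level). We have $m\ge2$, the functions $g_j:\mathbb R^m\to\mathbb R$ are concave, and $\operatorname{vol}G>0$.

Then $G$ is a container with the open obstacles $C_j=\{y\mid g_j(y)>0\}$. A *lower level call* receives an index $j$ and a nonempty compact convex set $Y$. It returns a maximizer of $g_j$ on $Y$ and the maximal value. In particular, it finds a point of $Y\cap C_j$ or shows that there is none. Our method for $DC$ uses only bodies $B(x)$ and intersections of two ellipsoids as sets $Y$.

The next lemma implements the classical construction from [4, 8] with such calls.

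**LEMMA 2.3.** *Let $W$ be an ellipsoid with center $a$, and let $0<\tau<1$. With at most $c\tau^{-(m-1)/2}\ln(e/\tau)$ lower level calls one finds a finite set $S\subset C_j$ with*

$$C_j\cap W\subset\operatorname{conv}S+\tau(W-a).$$

*Proof.* Assume $W=\mathbb B$. One call shows whether $D=C_j\cap W$ is empty, in which case we take $S=\emptyset$. Otherwise put $\zeta=\sqrt\tau/2$, and choose a $\zeta$-net with at most $c\zeta^{1-m}$ points on the sphere of radius 2. For each net point $u$, bisection over $r\in[1,3]$ with $Y=W\cap(u+r\mathbb B)$ finds $y_u\in D$ with $|y_u-u|\le\operatorname{dist}(u,D)+\zeta^2$. Let $S$ consist of these points.

Given a unit vector $\nu$, let $y^*$ maximize $\nu^\top y$ on $\operatorname{cl}D$. Choose $s\in[1,3]$ with $|y^*+s\nu|=2$, and a net point $u$ within distance $\zeta$ of $y^*+s\nu$. Since $|y^*-u|\le3$, we have $|y_u-u|^2\le|y^*-u|^2+7\zeta^2$. For $d=y_u-y^*$ this implies

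$$|d|^2-2\zeta|d|-2s\,\nu^\top d\le7\zeta^2 .$$

Hence $-\nu^\top d\le4\zeta^2=\tau$. Comparing support functions completes the proof. $\square$

## 3. The numerical approach.

Let $\mathcal B$ be the family of all bodies $B(x)$. Its parametrization will play no role.

*Assumption 2* (rich family). The family $\mathcal B$ is invariant under translations and positive dilations, and it contains every body that is a Hausdorff limit of its members. There is $\kappa\in(0,1]$ such that every ellipsoid $E$ contains a member of volume at least $\kappa\operatorname{vol}E$.

Examples are all ellipsoids (Problem 3 in [19]), all boxes in arbitrary position, all nonsingular affine images of a fixed body, and all bodies.

Under Assumptions 1 and 2 the optimal value $w$ of $DC$ is positive. An *$\varepsilon$-solution* is a member of $\mathcal B$ that lies in $G$ and has volume at least $(1-\varepsilon)w$. We always take $0<\varepsilon\le1/2$.

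For a body $B$, let $a$ be the center of $E(B)$ and put $B^\eta=a+(1-\eta)(B-a)$ for $0<\eta<1$. Convexity gives

$$B^\eta+\eta\,(E(B)-a)\subset B. \tag{3.1}$$

As in the exchange method [3], we collect violating points. Because the obstacles are convex, we may exclude the whole convex hull of the points found in each of them.

**Numerical method.**

*Step 1.* Put $S_1=\dots=S_p=\emptyset$ and $\eta=1/2$.

*Step 2.* Find a member $B\in\mathcal B$ of maximal volume that is free for the *relaxed container* with obstacles $\operatorname{conv}S_1,\dots,\operatorname{conv}S_p$.

*Step 3.* Test $B^\eta\subset G$ by $p$ lower level calls. If the test fails, go to Step 4. If it succeeds and $\eta=\varepsilon/m$, return $B^\eta$. Otherwise put $\eta=\varepsilon/m$ and go to Step 2.

*Step 4.* For each $j$ apply Lemma 2.3 with $W=2mE(B)$ and $\tau=\eta/(8m^2)$, and add the resulting points to $S_j$. Go to Step 2.

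Step 2 does not access the functions $g_j$. Its maximum is attained by Blaschke's selection theorem, since a body that is a limit of free bodies is free.

**PROPOSITION 3.1.** *Let Assumptions 1 and 2 hold.*

(i) *The volumes in Step 2 are nonincreasing and at least $w$. If the method stops, it returns an $\varepsilon$-solution.*

(ii) *The bodies of two different iterations that reach Step 4 with the same $\eta$ never belong to a common cluster.*

*Proof.* The sets $\operatorname{conv}S_j$ increase and stay in $C_j$. Together with $(1-\varepsilon/m)^m\ge1-\varepsilon$ this gives (i).

Suppose that (ii) fails for an earlier body $B$ and a later body $B'$. Let $a,a'$ be the centers of $E(B),E(B')$. There is a point $y\in(B')^\eta\cap C_j$ for some $j$, and $y\in2mE(B)$. After the earlier Step 4 there is therefore a point $y'\in\operatorname{conv}S_j$ with $y'-y\in2m\tau(E(B)-a)$.

The inclusion $\frac12E(B)\subset B'\subset mE(B')$ implies $E(B)-a\subset2m(E(B')-a')$. Hence $y'-y\in\frac\eta2(E(B')-a')$. By (3.1), $y'$ is an interior point of $B'$, contrary to the choice of $B'$ in Step 2. $\square$

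It remains to count the clusters of nearly largest free bodies. The relaxed containers are generated by the method, so the count has to be uniform over all convex obstacles.

## 4. Convex parts of containers.

In this section $m\ge1$. We intersect the obstacles with $U$ and discard the empty ones.

**4.1. An integral inequality.** We start with a fact about linear programs. For vectors $a_i\in\mathbb R^m$ and a set $I$ of $m$ indices, $a_I$ denotes the matrix with rows $a_i^\top$, $i\in I$.

**LEMMA 4.1.** *Let $P=\{z\in\mathbb R^m\mid a_i^\top z\le1,\ i=1,\dots,k\}$ be bounded, and let $b\in\mathbb R^m$. Then*

$$\frac1{\operatorname{vol}P}\le\sum_{\substack{|I|=m\\ b\in\operatorname{cone}\{a_i\mid i\in I\}}}|\det a_I| .$$

*Proof.* Choose $r$ uniformly in $[0,1]^k$, and maximize $b^\top z$ subject to $a_i^\top z\le r_i$ for all $i$. The feasible set contains the origin and lies in $P$, so there is a primal and dual feasible basis $I$. This means that $a_I$ is nonsingular, $b\in\operatorname{cone}\{a_i\mid i\in I\}$, and $a_I^{-1}r_I$ is feasible. In particular, $r_I\in a_IP$.

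For fixed $I$ the last event has probability at most $|\det a_I|\operatorname{vol}P$. Summation over the admissible $I$ proves the lemma. $\square$

**THEOREM 4.2.** *Let $\rho_1,\dots,\rho_q:\mathbb R^m\to\mathbb R$ be convex, and let $0<\delta<\Delta$. At points $y$ where all $\rho_i$ are differentiable, put*

$$I(y)=\{i\mid\delta\le\rho_i(y)\le\Delta\},$$

$$P(y)=\{z\mid\rho_i(y)+D\rho_i(y)(z-y)\ge0,\ i\in I(y)\}.$$

*Then, with the convention $1/\infty=0$,*

$$\int_{\mathbb R^m}\frac{dy}{\operatorname{vol}P(y)}\le\binom qm\ln^m\frac\Delta\delta .$$

*Proof.* The gradients exist almost everywhere and are measurable. For each such $y$, almost every vector $b$ lies outside all subspaces spanned by at most $m-1$ of the gradients $\nabla\rho_i(y)$. By Fubini's theorem we can fix one $b$ that has this property for almost all $y$. We discard the remaining points.

For $|I|=m$, let $A_I$ be the set of points $y$ such that $I\subset I(y)$, the gradients $\nabla\rho_i(y)$, $i\in I$, are linearly independent, and

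$$b=-\sum_{i\in I}\lambda_i\nabla\rho_i(y)\quad\text{with all }\lambda_i>0. \tag{4.1}$$

Put $a_i(y)=-\nabla\rho_i(y)/\rho_i(y)$ for $i\in I(y)$. These are the gradients of the logarithmic barrier terms, and

$$P(y)-y=\{z\mid a_i(y)^\top z\le1,\ i\in I(y)\}.$$

This polyhedron has interior points, so it is bounded or has infinite volume. In both cases Lemma 4.1 and the choice of $b$ yield

$$\frac1{\operatorname{vol}P(y)}\le\sum_{I:\ y\in A_I}\frac{|\det D\rho_I(y)|}{\prod_{i\in I}\rho_i(y)},\qquad\rho_I=(\rho_i)_{i\in I}. \tag{4.2}$$

We claim that $\rho_I$ is injective on $A_I$. Let $y,y'\in A_I$ with $\rho_I(y)=\rho_I(y')$. Convexity gives $D\rho_i(y)(y'-y)\le0$ for $i\in I$, so $b^\top(y'-y)\ge0$ by (4.1). Exchanging $y$ and $y'$ shows that equality holds. As all $\lambda_i$ are positive, $D\rho_I(y)(y'-y)=0$, and hence $y=y'$.

The map $\rho_I$ is locally Lipschitz. By the area formula [9] and injectivity,

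$$\int_{A_I}\frac{|\det D\rho_I(y)|}{\prod_{i\in I}\rho_i(y)}\,dy\le\int_{[\delta,\Delta]^m}\frac{dr}{r_1\cdots r_m}=\ln^m\frac\Delta\delta .$$

Integration of (4.2) completes the proof. $\square$

The sign condition in (4.1) is essential. Without it, $m$ convex level surfaces could have arbitrarily many transversal intersection points.

Now let $G$ be a container. For $y\in\operatorname{int}U$ outside the closures of the obstacles, let $\pi_j(y)$ be the nearest point of $\operatorname{cl}C_j$. The *tangent polytope*

$$T(y)=\{z\in U\mid (y-\pi_j(y))^\top(z-\pi_j(y))\ge0\text{ for all }j\}$$

is a free body containing $y$. It is defined for almost all $y\in G$.

**THEOREM 4.3.** *Let $G$ be a container with $p$ obstacles and volume $V>0$. For $0<\theta<1/2$ put*

$$\Lambda=\binom{p+2m}m\ln^m\frac{4m^{3/2}(p+1)}{\theta V}.$$

*Then $\operatorname{vol}T(y)\ge\theta V/\Lambda$ for all $y\in G$ outside a set of volume at most $2\theta V$. In particular, (1.1) holds.*

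*Proof.* Apply Theorem 4.2 to the convex functions $\operatorname{dist}(\cdot,C_j)$ and the $2m$ functions $y_i$, $1-y_i$, with

$$\Delta=\sqrt m,\qquad\delta=\frac{\theta V}{4m(p+1)} .$$

None of these functions exceeds $\Delta$ on $U$. By (2.1), applied to the obstacles and to $U$, the points of $G$ where one of them is smaller than $\delta$ have volume at most $\theta V$. At the other points of $G$ we have $P(y)=T(y)$, so the integral of $1/\operatorname{vol}T(y)$ over them is at most $\Lambda$. By Markov's inequality, those with $\operatorname{vol}T(y)<\theta V/\Lambda$ have volume at most $\theta V$. For (1.1) take $\theta=1/3$. $\square$

Theorem 4.3 also gives a guarantee in high dimension. Suppose that a uniformly distributed point $y\in G$ is available. The ellipsoid $E(T(y))$ is obtained from $p$ projections and one convex problem, essentially as in the first iteration of [7]. Since $\binom{p+2m}{m}^{1/m}\le e(p+2m)/m$, with probability at least $1-2\theta$ we have

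$$\left(\frac{\operatorname{vol}G}{\operatorname{vol}E(T(y))}\right)^{1/m}\le e\,\theta^{-1/m}(p+2m)\ln\frac{4m^{3/2}(p+1)}{\theta V}.$$

**4.2. The number of clusters.** For fixed $p$ one logarithm can be saved by induction on the dimension. For $m\ge2$ we write $y=(u,z)$ with $u\in U'=[0,1]^{m-1}$ and $z\in\mathbb R$.

**LEMMA 4.4.** *Let $m\ge2$, and let $G$ be a container with $p$ obstacles and $\omega(G)\le t$. Consider finitely many compact convex subsets of $U$ that miss the closures of the obstacles. They can be split into at most $2^p$ groups, each contained in a set*

$$F=\{(u,z)\mid u\in U',\ \beta(u)\le z\le\alpha(u)\}\subset G$$

*with continuous $\alpha\le1$, $\beta\ge0$ and the following property. For every $h>0$,*

$$G_h=\{u\in U'\mid\alpha(u)-\beta(u)\ge h\}$$

*is a container in $\mathbb R^{m-1}$ with $(p+1)^2$ obstacles, and $\omega(G_h)\le K_0t/h$, where $K_0=((p+1)^2)!$.*

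*Proof.* Each given set $Z$ can be strictly separated from each compact set $\operatorname{cl}C_j$. After a small perturbation the separating hyperplane is the graph of an affine function $\ell_{Z,j}(u)$. Group the sets $Z$ according to the set of indices $j$ for which $C_j$ lies above this graph.

Fix a group. If $C_j$ lies above, put $\alpha_j=\max_Z\ell_{Z,j}$. If $C_k$ lies below, put $\beta_k=\min_Z\ell_{Z,k}$. Here $Z$ runs through the group. Add $\alpha_0=1$ and $\beta_0=0$, and define $\alpha=\min_j\alpha_j$, $\beta=\max_k\beta_k$. Then $F$ contains every set of the group, lies in $U$, and misses every obstacle.

The functions $\alpha_j$ are convex and the functions $\beta_k$ are concave. Thus $G_h$ is a container with the open convex obstacles $\{\alpha_j-\beta_k<h\}$, of which there are at most $(p+1)^2$.

Let $Q\subset G_h$ be a body. By the separation theorem there are affine functions $s_{jk}$ with

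$$\beta_k\le s_{jk}\le\alpha_j-h\quad\text{on }Q .$$

The function $s=\min_j\max_ks_{jk}$ therefore satisfies $\beta\le s\le\alpha-h$ on $Q$. The possible orderings of the values $s_{jk}(u)$ cover $Q$ by at most $K_0$ compact convex sets, on each of which $s$ is affine. Over each such set $Q'$, the slab $\{s(u)\le z\le s(u)+h\}$ is a convex subset of $F\subset G$. Hence $h\operatorname{vol}Q'\le t$, and $h\operatorname{vol}Q\le K_0t$. $\square$

**THEOREM 4.5.** *Let $G$ be a container with $p$ obstacles. Let $0<t\le1$, $\omega(G)\le t$, $0<\gamma\le1$, and $L_t=\ln(e/t)$.*

(i) *We have $V(G)\le KtL_t^{m-1}$, where $K$ depends only on $m$ and $p$.*

(ii) *Every finite family of free bodies of volume at least $\gamma t$ splits into at most $KL_t^{m-1}$ clusters, where $K$ depends only on $m$, $p$, and $\gamma$.*

(iii) *Every such family also splits into at most $c(pL_t/\gamma)^c$ clusters.*

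*Proof.* We prove (i) and (ii) by induction on $m$, for all $p$ and $\gamma$, and allow $K$ to change from line to line. For $m=1$ there are at most $p+1$ maximal free intervals. They have length at most $t$ and cover $G$ up to a null set. This gives (i) and, by Lemma 2.2(ii), also (ii).

Let $m\ge2$. For $0<h\le1$ put $t_h=\min\{1,K_0t/h\}$. Then $\ln(e/t_h)\le L_t$, and every container $G_h$ from Lemma 4.4 satisfies $\omega(G_h)\le t_h$.

(i) The open set $\operatorname{int}U\setminus\bigcup_j\operatorname{cl}C_j$ has volume $V(G)$, and it is approximated from inside by finite unions of closed cubes. Apply Lemma 4.4 to these cubes. For each of the at most $2^p$ sets $F$, the induction hypothesis gives

$$\operatorname{vol}F=\int_0^1V(G_h)\,dh\le t+\int_t^1K\,\frac th\,L_t^{m-2}\,dh\le KtL_t^{m-1}.$$

(ii) For a body $B$ of the family write

$$E(B)=\{(u,z)\mid \|u-u_B\|_B^2+(z-\sigma_B(u))^2/h_B^2\le1\},$$

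where $\|\cdot\|_B$ is a Euclidean norm, $\sigma_B$ is affine, and $0<h_B\le1/2$. Let $h$ be the power of 2 in $(h_B/2,h_B]$, and put

$$Q_B=\{u\mid\|u-u_B\|_B\le\tfrac12\},\qquad Z_B=\{(u,z)\mid u\in Q_B,\ |z-\sigma_B(u)|\le h/2\}.$$

Then $Z_B\subset\operatorname{int}B$, so $Z_B$ misses the closures of the obstacles. Moreover,

$$h\operatorname{vol}Q_B=\operatorname{vol}Z_B\ge\gamma t/c. \tag{4.3}$$

As $\operatorname{vol}Q_B\le1$, at most $KL_t$ values of $h$ occur. Apply Lemma 4.4 to the sets $Z_B$, and sort the bodies by $F$ and $h$. This produces at most $KL_t$ classes.

Within one class the bodies $Q_B$ lie in $G_h$, and by (4.3) they have volume at least $\gamma t_h/(cK_0)$. By induction they split into at most $KL_t^{m-2}$ clusters. It suffices to show that the bodies $B$ belonging to one of these clusters split into at most $K$ clusters.

By Definition 2.1 and (4.3), their sets $Q_B$ contain a common body $Q$ with $h\operatorname{vol}Q\ge\gamma t/c$. For two such bodies $B,B'$, the graphs of $\sigma_B$ and $\sigma_{B'}$ over $Q$ lie in $F$. The vertical sections of $F$ are intervals, so the region between these graphs lies in $F$ as well. This region is a union of two convex sets. Consequently,

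$$\int_Q|\sigma_B-\sigma_{B'}|\le2t\le\frac c\gamma\,h\operatorname{vol}Q .$$

By John's theorem and equivalence of norms, the maximum modulus of an affine function on $Q$ is at most $c$ times its mean modulus. Hence $\max_Q|\sigma_B-\sigma_{B'}|\le ch/\gamma$.

The affine functions on $\mathbb R^{m-1}$ form a space of dimension $m$. We can therefore split the bodies into at most $(c/\gamma)^m$ groups within which $\max_Q|\sigma_B-\sigma_{B'}|\le h/4$. If $B_0$ belongs to such a group, then every member of the group contains

$$D=\{(u,z)\mid u\in Q,\ |z-\sigma_{B_0}(u)|\le h/4\},$$

and $\operatorname{vol}D\ge\gamma t/c$. By Lemma 2.2(i) the group lies in $(c/\gamma)E(B_0)$. By Lemma 2.2(ii) it splits into at most $K$ clusters.

(iii) Either $V(G)\le t$, or (1.1) gives

$$V(G)\le3t\binom{p+2m}m\ln^m\frac{12m^{3/2}(p+1)}t .$$

In both cases $V(G)\le ct(pL_t)^{2m}$. Apply Lemma 2.2(iii) with $s=\gamma t$, $R=1/\gamma$, and $N=V(G)/s$, which is at least 1 unless the family is empty. Then apply Lemma 2.2(ii) in each of the resulting ellipsoids. $\square$

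## 5. Complexity results.

**5.1. Design centering.** We can now bound the work of the method from section 3.

**THEOREM 5.1.** *Let Assumptions 1 and 2 hold, and put $L=\ln(e/w)$. The method returns an $\varepsilon$-solution after at most*

$$c\,p\,N\left(L+\varepsilon^{-(m-1)/2}\ln\frac1\varepsilon\right)$$

*lower level calls. Here*

$$N=\min\{KL^{m-1},\ c(pL/\kappa)^c\},$$

*and $K$ depends only on $m$, $p$, and $\kappa$.*

*Proof.* A *phase* consists of the iterations with a given $\eta$ and with $\operatorname{vol}B\in(s/2,s]$, where $s$ is one of $1,1/2,1/4,\dots$. Consider a nonempty phase, so that $s\ge w$. Let $G'$ be the relaxed container at its first iteration. All bodies of the phase are free for $G'$.

By John's theorem and Assumption 2, every free body $D$ of $G'$ contains a member of $\mathcal B$ of volume at least $\kappa m^{-m}\operatorname{vol}D$. The maximality in Step 2 therefore implies

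$$\omega(G')\le t:=\min\{1,m^ms/\kappa\}.$$

We have $t\ge w$, and the bodies of the phase have volume at least $\gamma t$ with $\gamma=\kappa/(2m^m)$. By Theorem 4.5, any finite number of them split into at most $N$ clusters. By Proposition 3.1(ii), at most $N$ iterations of the phase reach Step 4.

There are at most $1+\log_2(1/w)\le2L$ phases with $\eta=1/2$. When $\eta$ is changed, $B^{1/2}$ is feasible, so $\operatorname{vol}B\le2^mw$. Hence there are at most $m+1$ phases with $\eta=\varepsilon/m$. By Lemma 2.3 each iteration uses at most $cp\,\eta^{-(m-1)/2}\ln(e/\eta)$ calls, and only two iterations do not reach Step 4. Summation gives the bound, and Proposition 3.1(i) completes the proof. $\square$

The method needs neither a feasible starting point nor an estimate of $w$.

For ellipsoids the remaining work is also polynomial when $m$ is fixed. By Carathéodory's theorem, an ellipsoid in $U$ is free in Step 2 if and only if its interior misses the convex hull of any $m+1$ or fewer points from the same set $S_j$. Step 2 is thus a semialgebraic problem in $m(m+3)/2$ variables, with polynomially many conditions of bounded description complexity. It can be solved with polynomially many exact real operations, including the extraction of roots of polynomials [2]. We make no claim about bit complexity.

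**5.2. Convex covers and feasible sets.** Theorem 4.3 also allows us to approximate the whole container.

**LEMMA 5.2.** *Let $G$ be a container with $p$ obstacles and volume $V>0$, and let $0<\theta<1/2$. There are at most $c(p\ln(e/V)/\theta)^c$ parallelepipeds, called cells, with the following properties.*

(i) *They cover $G$ except for a set of volume at most $2\theta V$.*

(ii) *For any $p+1$ convex sets, the cells that meet the boundary of one of them have total volume at most $\theta V$.*

*In particular, the cells contained in $G$ cover at least the fraction $1-3\theta$ of its volume.*

*Proof.* Take $\Lambda$ from Theorem 4.3, and put $s=\theta V/\Lambda$ and $N=\Lambda/\theta$. Outside a set of volume at most $2\theta V$, each $y\in G$ lies in a free body of volume exactly $s$, obtained by shrinking $T(y)$ towards $y$. By Lemma 2.2(iii) these bodies lie in at most $2N$ parallelepipeds of volume at most $cN^ms$.

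Divide each parallelepiped into $k^m$ congruent cells. By (2.1), applied in affine coordinates, the cells meeting the boundary of one convex set fill at most the fraction $c/k$ of it. The total volume in (ii) is therefore at most $cpN^mV/k$, and $k=\lceil cpN^m/\theta\rceil$ suffices. Since $N\le c(p\ln(e/V)/\theta)^c$, the number of cells is as stated.

For the last assertion apply (ii) to $U,C_1,\dots,C_p$. A cell that meets $G$ and none of their boundaries lies in $G$. $\square$

**THEOREM 5.3.** *Let $G$ be a container with $p$ obstacles and volume $V>0$, and let $0<\varepsilon\le1/2$. Using at most $c(p\ln(e/V)/\varepsilon)^c$ tests of the form "$y\in C_j$", one can deterministically find finite sets $S_j\subset C_j$ such that*

$$\hat G=U\setminus\bigcup_j\operatorname{conv}S_j\supset G\qquad\text{satisfies}\qquad\operatorname{vol}\hat G\le(1+\varepsilon)V .$$

*Proof.* Start with empty sets $S_j$, and put $\theta=\varepsilon/12$. In each round, take the cells of Lemma 5.2 for the current relaxed container $G'$. This needs no test, because $G'$ is known. Test all vertices of all cells against all obstacles, and add those in $C_j$ to $S_j$. Let $G''$ be the new relaxed container.

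A cell that meets $C_j$ but not $\partial C_j$ lies in $C_j$, and hence in the new set $\operatorname{conv}S_j$. Lemma 5.2 therefore gives

$$\operatorname{vol}(G''\setminus G)\le3\theta\operatorname{vol}G'.$$

Stop as soon as $\operatorname{vol}G''\ge\frac12\operatorname{vol}G'$. Then $V\ge(1-6\theta)\operatorname{vol}G''$, so $\hat G=G''$ has the required volume. All relaxed containers have volume at least $V$. Hence there are at most $1+\log_2(1/V)$ rounds, each with at most $c(p\ln(e/V)/\varepsilon)^c$ tests. $\square$

**COROLLARY 5.4.** *Consider the generalized semi-infinite feasible set*

$$M=\{x\in[0,1]^n\mid g_j(x,y)\le0\ \text{for all }y\in Y(x),\ j=1,\dots,p\}$$

*with $Y(x)=\{y\mid v_\ell(x,y)\le0,\ \ell=1,\dots,s\}$. Let the functions $-g_j$ and $v_\ell$ be jointly convex in $(x,y)$, and let $\operatorname{vol}M>0$. Then one finds $p$ polytopes whose union has a complement $\hat M$ in $[0,1]^n$ with*

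$$M\subset\hat M,\qquad\operatorname{vol}\hat M\le(1+\varepsilon)\operatorname{vol}M$$

*by solving at most $c_n\big(p\ln(e/\operatorname{vol}M)/\varepsilon\big)^{c_n}$ lower level problems. The constant $c_n$ depends only on $n$.*

*Proof.* The set $C_j=\{x\mid g_j(x,y)>0\text{ for some }y\in Y(x)\}$ is a projection of a convex set. Membership in it is decided by the optimal value of the $j$th lower level problem. Apply Theorem 5.3 in $\mathbb R^n$. $\square$

## 6. Examples and lower bounds.

**6.1. Sharpness of the volume estimates.**

*Example 1.* Let the obstacles be the $p=m(k-1)$ hyperplanes that divide $U$ into $k^m$ equal cubes. Then $V/\omega=(1+p/m)^m$. Thin open slabs give nearly the same ratio. So the binomial factor in (1.1) has the correct order in $p$.

*Example 2.* Let $m\ge2$, $0<\tau<1$, and let the only obstacle be

$$C^\tau=\{y>0\mid y_1\cdots y_m>\tau\}.$$

Then $V=\tau\sum_{k<m}\ln^k(1/\tau)/k!$. Every free body lies in one of the simplices

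$$\Sigma_a=\Big\{y\ge0\ \Big|\ \sum_i y_i/a_i\le m\Big\},\qquad a>0,\quad a_1\cdots a_m=\tau. \tag{6.1}$$

To see this, choose $\nu\ne0$ such that $\nu^\top y\le\inf_{z\in C^\tau}\nu^\top z$ on the body. Then $\nu\ge0$. A zero entry of $\nu$ would make the infimum zero, which is impossible for a body in $U$. Scale $\nu$ so that $\prod_i\nu_i=1/\tau$. The infimum then equals $m$, and we may take $a_i=1/\nu_i$.

Hence $\omega\le m^m\tau/m!$, and the exponent $m-1$ in Theorem 4.5(i) cannot be lowered.

*Example 3.* A spherical shell of fixed radius and thickness $\delta$ is described by one concave and one convex function $g_j$. Its volume has order $\delta$. Its convex subsets lie in caps of height $\delta$, which have volume $O(\delta^{(m+1)/2})$. For $m\ge2$, a single nonconcave constraint therefore destroys every polylogarithmic bound on $V/\omega$.

**6.2. The number of lower level calls.** We hide a small perturbation in Example 2, following the standard pattern of [16]. A method may use randomization and unlimited computation, but it accesses the constraints only through lower level calls. The proof remains valid if each call also returns all derivatives at the maximizer.

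**THEOREM 6.1.** *Let $m\ge2$, and let $\mathcal B$ satisfy Assumption 2 and be invariant under invertible affine maps. For all $\tau,\varepsilon\in(0,1/c)$ there is a finite set of problems $DC$ with $p=1$, smooth and strictly concave $g_1$, and $\tau/c\le w\le c\tau$, that has the following property. If a method uses at most $T$ calls and returns an $\varepsilon$-solution of each of these problems with probability at least $1/2$, then*

$$T\ge\frac1c\,\varepsilon^{-(m-1)/2}\ln^{m-1}\frac1\tau .$$

*Proof.* Choose a smooth function $\lambda:\mathbb R\to\mathbb R$ with $\lambda'>0$, $\lambda''<0$, and $\lambda(s)=\ln s$ for $s\ge\tau/2$. The function $g(y)=\sum_i\lambda(y_i)-\ln\tau$ defines the container $U\setminus C^\tau$.

Let $w_0$ be the largest volume of a member of $\mathcal B$ in a simplex (6.1). By affine invariance it does not depend on $a$, and John's theorem gives $\tau/c\le w_0\le c\tau$. By Example 2, every member in $U$ of volume greater than $w_0$ meets $C^\tau$.

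Fix a smooth function $\psi:\mathbb R^m\to[0,1]$ with $\psi(0)=1$, $\|D^2\psi\|\le1/4$, and support in $R\mathbb B$, where $R\le c$. For $a>0$ with $\prod_ia_i=\tau$ and $a_i\le1/(2m)$ for all $i$, put $\xi_i=y_i/a_i-1$ and

$$g_a(y)=g(y)-2\varepsilon\,\psi\big(\xi/\sqrt{2\varepsilon}\big),\qquad U_a=\{y\mid|\xi|\le R\sqrt{2\varepsilon}\}.$$

Let $\varepsilon<1/2$ be so small that $R\sqrt{2\varepsilon}\le1/2$. Since $a_i\ge\tau$, we have $g=\sum_i\ln(1+\xi_i)$ on $U_a$, and its Hessian in $\xi$ is at most $-\frac49I$ there. Thus $g_a$ is strictly concave. Also $g_a\le g$, with equality outside $U_a$.

The tangent inequality at $a$ gives $g_a(y)\le-2\varepsilon+\sum_i\xi_i$. So the container of $g_a$ includes the simplex $\{y\ge0\mid\sum_iy_i/a_i\le m+2\varepsilon\}$. It also misses $C^{\tau'}$ for $\tau'=e^{2\varepsilon}\tau$. Its optimal value $w_a$ therefore satisfies

$$(1+2\varepsilon)w_0\le w_a\le e^{2\varepsilon}w_0 .$$

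An $\varepsilon$-solution $B$ for $g_a$ has volume at least $(1-\varepsilon)(1+2\varepsilon)w_0>w_0$. Since $g>0\ge g_a$ on $B\cap C^\tau$, it follows that

$$\emptyset\ne B\cap C^\tau\subset U_a. \tag{6.2}$$

In the coordinates $\ln y_i$, the admissible points $a$ form a regular simplex of dimension $m-1$. For small $\tau$ its edge length is at least $\frac12\ln(1/\tau)$. In the same coordinates $U_a$ lies within distance $2R\sqrt{2\varepsilon}$ of $a$. We can thus choose

$$H\ge c^{-1}\varepsilon^{-(m-1)/2}\ln^{m-1}(1/\tau)$$

points $a$ with pairwise disjoint sets $U_a$, and we may assume $H\ge4$.

Fix the random choices of the method and run it on $g$ for at most $T$ calls. The returned maximizers meet at most $T$ of the sets $U_a$. For every other $a$ they are also the unique maximizers for $g_a$, so the run on $g_a$ is identical. By (6.2), the common output is correct for at most one of these $a$. The success probability, averaged over the $H$ problems, is therefore at most $(T+1)/H$. This gives $T\ge H/4$. $\square$

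For fixed $m$ and $p$ and affinely invariant families, the bounds of Theorems 5.1 and 6.1 differ by a factor $O(\ln(1/\varepsilon)+L\varepsilon^{(m-1)/2})$. In particular, the method is optimal up to $O(\ln(1/\varepsilon))$ once $\varepsilon\le L^{-2/(m-1)}$.

The same argument shows what lower level convexity is worth. Start from $g\equiv1$, and choose $\Omega(1/\tau)$ disjoint closed balls of volume $\tau$ in $U$. Lower $g$ smoothly in one of them, so that it becomes nonpositive on the concentric ball of half the radius. Then $w$ has order $\tau$. A maximizer returned for $g\equiv1$ remains a valid answer unless it lies in the modified ball. Hence $\Omega(1/w)$ calls are needed in the worst case, even though each call solves a nonconvex lower level problem globally.

## 7. Final remarks.

In design centering, convexity of the lower level problems has a global effect. In fixed dimension it limits the essentially different large convex subsets of the container to a polylogarithmic number. The relaxed containers inherit this property, which is why an exchange method can exploit it.

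The constants in Theorem 5.1 grow quickly with $m$, and we have not tested the method numerically. In practice its global phase could supply starting points for a local method such as that of [19].

Assumption 2 excludes balls and axis-parallel bodies. For a body of fixed shape, however, $DC$ is a reverse convex problem in translation and scale with a linear objective, and the approach of [21] applies.

Two questions remain open. The first is the joint dependence of $V/\omega$ on $p$ and $\ln(1/\omega)$, since we have determined the two exponents only separately. The second is whether the term $L^m$ in the bound of Theorem 5.1 can be replaced by $L^{m-1}$.

## REFERENCES

[1] I. BÁRÁNY AND D. G. LARMAN, *Convex bodies, economic cap coverings, random polytopes*, Mathematika, 35 (1988), pp. 274–291.

[2] S. BASU, R. POLLACK, AND M.-F. ROY, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

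[3] J. W. BLANKENSHIP AND J. E. FALK, *Infinitely constrained optimization problems*, J. Optim. Theory Appl., 19 (1976), pp. 261–281.

[4] E. M. BRONSHTEIN AND L. D. IVANOV, *The approximation of convex sets by polyhedra*, Siberian Math. J., 16 (1975), pp. 852–853.

[5] S. CABELLO, J. CIBULKA, J. KYNČL, M. SAUMELL, AND P. VALTR, *Peeling potatoes near-optimally in near-linear time*, SIAM J. Comput., 46 (2017), pp. 1574–1602.

[6] J. S. CHANG AND C. K. YAP, *A polynomial solution for the potato-peeling problem*, Discrete Comput. Geom., 1 (1986), pp. 155–182.

[7] R. DEITS AND R. TEDRAKE, *Computing large convex regions of obstacle-free space through semidefinite programming*, in Algorithmic Foundations of Robotics XI, Springer, Cham, 2015, pp. 109–124.

[8] R. M. DUDLEY, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), pp. 227–236.

[9] L. C. EVANS AND R. F. GARIEPY, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

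[10] S. M. HARWOOD AND P. I. BARTON, *How to solve a design centering problem*, Math. Methods Oper. Res., 86 (2017), pp. 215–254.

[11] R. J. HILLESTAD AND S. E. JACOBSEN, *Reverse convex programming*, Appl. Math. Optim., 6 (1980), pp. 63–78.

[12] X. HU, J. NIE, AND S. ZHONG, *A global approach for generalized semi-infinite programs with polyhedral parameter sets*, preprint, arXiv:2502.01075, 2025.

[13] F. JOHN, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays, R. Courant Anniversary Volume, Interscience, New York, 1948, pp. 187–204.

[14] M. D. KOVALEV, *A property of convex sets and its application*, Mat. Zametki, 44 (1988), pp. 89–99.

[15] A. MITSOS AND A. TSOUKALAS, *Global optimization of generalized semi-infinite programs via restriction of the right hand side*, J. Global Optim., 61 (2015), pp. 1–17.

[16] A. S. NEMIROVSKY AND D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, John Wiley, New York, 1983.

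[17] V. H. NGUYEN AND J. J. STRODIOT, *Computing a global optimal solution to a design centering problem*, Math. Program., 53 (1992), pp. 111–123.

[18] M. PETERSEN AND R. TEDRAKE, *Growing convex collision-free regions in configuration space using nonlinear programming*, preprint, arXiv:2303.14737, 2023.

[19] O. STEIN AND G. STILL, *Solving semi-infinite optimization problems with interior point techniques*, SIAM J. Control Optim., 42 (2003), pp. 769–788.

[20] P. T. THACH, *The design centering problem as a d.c. programming problem*, Math. Program., 41 (1988), pp. 229–248.

[21] U. UEING, *A combinatorial method to compute a global solution of certain non-convex optimization problems*, in Numerical Methods for Non-Linear Optimization, F. A. Lootsma, ed., Academic Press, London, 1972, pp. 223–230.
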